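\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of Practical Quasi-Sliding Mode for Output Feedback Based
Event-Triggered Control of Delta Operator Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Kumari, Bandyopadhyay,
Kim and Shim on event-triggered sliding mode control with multi-rate state
estimation. The theorem concerns a single-input linear plant with a bounded
matched disturbance that is constant on each sampling interval. It states that
practical quasi-sliding mode occurs if the triggering error stays below a
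threshold and the switching gain exceeds the sum of this threshold and the
disturbance bounds. Our proof uses the triangle inequality and the sign of the
value held by the controller, and needs no Lyapunov function. Under the same
hypotheses, it gives an explicit band and reaching time for every triggering
sequence that respects the threshold. The band formula found in the original
proof is recovered for a suitable triggering parameter. A scalar example shows
that this formula can fail otherwise, and that our band cannot be reduced in
general.
\end{abstract}

\section{Introduction}

Digital controllers often sample much faster than the plant evolves. The delta
operator \cite{MG} gives a model that stays well conditioned at such rates, and
sliding mode control (SMC) provides robustness to matched disturbances. A
sampled switching law keeps the sliding variable only within a band, called the
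quasi-sliding mode band (QSMB) \cite{GWH,Bar}. If only the output is measured,
the state can be reconstructed from fast output samples \cite{JB}. This is known
as multi-rate state estimation (MRSE).

Fast sampling also means frequent control updates, whose number can be reduced
by event-triggering \cite{Tab}. Event-triggered SMC has been developed in
continuous time \cite{BB}, in discrete time with fast output sampling
\cite{BBR}, and for delta operator systems \cite{KBBR}. Kumari, Bandyopadhyay,
Kim and Shim \cite{KBKS} combined it with a delta operator form of MRSE. Their
main theorem, \cite[Theorem~3]{KBKS}, says that the resulting loop is in
practical quasi-sliding mode.

The only proof of this theorem known to us is the original one
\cite[Appendices~A and~C]{KBKS}. It expands the increment of the squared sliding
variable $s^2$, supposing that the sign held by the controller agrees with the
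sign of $s$. It then constructs an invariant set by cases, and argues separately
about the region in which the signs may disagree. Quadratic Lyapunov functions
with sign agreement are also used in recent work on related controllers
\cite{JLLLG}.

The contribution of this paper is a proof that never asks whether the two signs
agree. If the held value is positive, the control lowers $s$ by at least a fixed
amount. If it is not positive, the next value of $s$ is bounded above, because
it is close to the held value. Together with the mirror statement, this gives
one inequality that contains both reaching and invariance. The theorem follows
with its original hypotheses and gain condition. Its periodic counterpart
\cite[Theorem~2]{KBKS} is a special case, and the initial estimation error needs
no separate analysis. We also examine the band formula that appears in the proof
of \cite[Theorem~3]{KBKS}, though not in its statement. We prove it under either
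of two additional conditions on the triggering instants, and show that it is
false without some such condition.

The estimator, the controller and the closed-loop equation for $s$ are those of
\cite{KBKS}, and we rederive what we need of them. Bounding the drift of $s$ by
the triggering threshold is an idea of Behera and Bandyopadhyay (see \cite{BB}),
and it is also used in \cite{KBKS}. Direct one-step estimates of $s$ are
classical for reaching laws \cite{GWH,Bar}. The late detection of a periodically
checked event, which underlies our counterexample, is a known issue \cite{BBY}.

Section~\ref{pre} sets up the plant and the estimator. Section~\ref{main} states
the theorem and its consequences, Section~\ref{ex} works out two examples, and
Section~\ref{con} concludes. The theorem is proved in Appendix~\ref{app}.

\medskip\noindent\textbf{Notation:}
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. For a
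sampling period $\tau>0$, we put $\delta x(k)=(x(k+1)-x(k))/\tau$. The value
$\sgn 0$ may be any number in $[-1,1]$.

\section{Preliminaries}\label{pre}

This section recalls the setting of \cite{KBKS} and proves the one property of
the estimator that we use.

\subsection{Delta operator systems}

The plant is
\[
\dot\xi=A\xi+B(u+d),\qquad y=C\xi,
\]
with $\xi\in\mathbb R^n$, $y\in\mathbb R^p$ and $u,d\in\mathbb R$. The input is
held constant on each interval $[k\tau,(k+1)\tau)$.

\begin{assumption}\label{as1}
The disturbance $d$ is bounded, and is constant on each of these intervals.
\end{assumption}

Put $A_t=e^{At}$ and $B_t=\int_0^t e^{Av}B\,\mathrm dv$, and write $\xi(k)$ for
$\xi(k\tau)$. In coordinates $x=T\xi$, with $T$ invertible, the sampled plant and
its sliding variable are
\begin{equation}\label{sys}
\delta x(k)=\bar Ax(k)+\bar B\bigl(u(k)+d(k)\bigr),\qquad s(k)=c^\top x(k),
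\end{equation}
where $\bar A=T(A_\tau-I)T^{-1}/\tau$ and $\bar B=TB_\tau/\tau$.

\subsection{MRSE for delta operator system}

The output is sampled with period $\Delta=\tau/N$. For $k\ge1$, let $y_k$ be the
stack of the samples $y((k-1)\tau+j\Delta)$, $0\le j<N$. Let $C_o^d$, $D_o^d$ and
$C_o^\delta$ have the $j$th block rows
\[
CA_\Delta^j,\qquad C\sum_{m=0}^{j-1}A_\Delta^mB_\Delta,\qquad
C\Bigl(\frac{A_\Delta-I}{\Delta}\Bigr)^j\qquad(0\le j<N),
\]
respectively.

\begin{assumption}\label{as2}
The matrix $C_o^\delta$ has rank $n$, $c^\top\bar B\ne0$, and $\bar A\ne0$.
\end{assumption}

Both assumptions are in force from now on. The second is what makes the
estimator, the control law and the band of \cite{KBKS} well defined. For
$\bar A=0$, see Remark~\ref{periodic}.

Let $W$ be block lower triangular, with blocks
$\Delta^{-j}(-1)^{j-m}\binom jm I_p$ for $0\le m\le j<N$. Put
\[
G=\bigl(C_o^{\delta\top}C_o^\delta\bigr)^{-1}C_o^{\delta\top}W,\qquad
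L=T\bigl(B_\tau-A_\tau GD_o^d\bigr).
\]
In the notation of \cite{KBKS}, $W=E_pQ_p$ and $L=TL_u^\delta$. The state
estimate is
\[
\bar x(k)=TA_\tau Gy_k+Lu(k-1)\qquad(k\ge1),
\]
with $\bar x(0)$ arbitrary. We write $\bar s(k)=c^\top\bar x(k)$.

\begin{lemma}[\cite{KBKS}]\label{est}
For all $k\ge1$, $x(k)=\bar x(k)+Ld(k-1)$.
\end{lemma}

\begin{proof}
The binomial theorem gives $WC_o^d=C_o^\delta$, so $GC_o^d=I$. With
$v=u(k-1)+d(k-1)$ we have $y_k=C_o^d\xi(k-1)+D_o^dv$, and hence
$\xi(k-1)=Gy_k-GD_o^dv$. Therefore
$x(k)=T(A_\tau\xi(k-1)+B_\tau v)=TA_\tau Gy_k+Lv$.
\end{proof}

As in \cite{KBKS}, let $d_m$, $f_m$ and $l_m$ be constants such that, for all
$k\ge0$,
\begin{equation}\label{bounds}
|c^\top\bar Bd(k)|\le d_m,\qquad |c^\top\bar ALd(k)|\le f_m,\qquad
|c^\top Ld(k)|\le l_m.
\end{equation}

\section{Event-triggered SMC based on MRSE}\label{main}

We first treat an arbitrary sequence of triggering instants, and then the rule
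that generates them.

\subsection{Existence of practical quasi-sliding mode}

Let $0=k_0<k_1<\cdots$ be the triggering instants. If there is a last one, its
successor is taken to be $\infty$. For $k_i\le k<k_{i+1}$, the control and the
triggering error are
\begin{equation}\label{ctrl}
u(k)=-(c^\top\bar B)^{-1}\bigl(c^\top\bar A\bar x(k_i)
+\epsilon\sgn\bar s(k_i)\bigr),\qquad \bar e(k)=\bar x(k_i)-\bar x(k).
\end{equation}

\begin{definition}[Practical quasi-sliding mode, see \cite{KBKS}]
Practical quasi-sliding mode occurs, with practical QSMB $\Omega>0$, if
$|s(k)|\le\Omega$ for all $k$ from some instant $\hat k$ onward.
\end{definition}

The following theorem contains \cite[Theorem~3]{KBKS}. That result takes
$\alpha>0$, assumes strict inequality in \eqref{hyp}, and concludes that
practical quasi-sliding mode occurs for some triggering sequence.

\begin{theorem}\label{thm}
Consider the loop \eqref{sys}, \eqref{ctrl} under Assumptions~\ref{as1}
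and~\ref{as2}, with any $x(0)$ and $\bar x(0)$. Let $\alpha\ge0$ and
$\epsilon>D:=d_m+f_m+\alpha$, and put
\[
\gamma=\tau(\epsilon-D),\qquad
\Omega_*=l_m+\frac{\alpha}{\|\bar A\|}+\tau(\epsilon+D).
\]
There are triggering sequences for which
\begin{equation}\label{hyp}
\|c\|\,\|\bar A\|\,\|\bar e(k)\|\le\alpha\qquad\text{for all }k\ge0,
\end{equation}
and for every such sequence
\begin{equation}\label{concl}
|s(k)|\le\max\bigl\{|s(1)|-(k-1)\gamma,\ \Omega_*\bigr\}
\qquad\text{for all }k\ge1.
\end{equation}
In particular, practical quasi-sliding mode occurs with practical QSMB
$\Omega_*$ and $\hat k=1+\lceil|s(1)|/\gamma\rceil$.
\end{theorem}

Appendix~\ref{app} contains the proof.

\begin{remark}\label{periodic}
Taking $k_i=i$ and $\alpha=0$ gives the periodic result
\cite[Theorem~2]{KBKS}, with the band $l_m+\tau(\epsilon+d_m+f_m)$. The band
obtained there is the maximum of this number and a second one, so the second can
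be dropped. Since $\bar e\equiv0$, the proof of this case involves no division by
$\|\bar A\|$. It therefore supplies the sequence asserted in
\cite[Theorem~3]{KBKS} in the degenerate case $\bar A=0$ as well.
\end{remark}

Boundedness of the state follows in the standard way. Suppose that $n\ge2$, that
$T$ is chosen so that $\bar B=[0\ \cdots\ 0\ \bar B_2]^\top$, and that
$c=[c_1^\top\ 1]^\top$. Partition $x$ and $\bar A$ accordingly, and put
$M=I+\tau(\bar A_{11}-\bar A_{12}c_1^\top)$.

\begin{proposition}
If $M$ has spectral radius less than one and $\Omega$ is a practical QSMB, then
\[
\limsup_{k\to\infty}\|x(k)\|\le
\Omega\Bigl(1+\tau(1+\|c_1\|)\sum_{j\ge0}\|M^j\bar A_{12}\|\Bigr)<\infty.
\]
\end{proposition}

\begin{proof}
Since $x_2=s-c_1^\top x_1$, we have $\|x\|\le(1+\|c_1\|)\|x_1\|+|s|$ and
$x_1(k+1)=Mx_1(k)+\tau\bar A_{12}s(k)$. For $k\ge\hat k$, iteration gives
$\|x_1(k)\|\le\|M^{k-\hat k}x_1(\hat k)\|
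+\tau\Omega\sum_{j\ge0}\|M^j\bar A_{12}\|$.
The claim follows because the powers of $M$ decay geometrically.
\end{proof}

\subsection{Event-triggering rule and size of the band}

Let $\alpha>0$ and $0\le\sigma\le1$. The rule of \cite{KBKS}, stated there for
$0<\sigma<1$, is
\begin{equation}\label{rule}
k_{i+1}=\inf\bigl\{k>k_i:\
\|c\|\,\|\bar A\|\,\|\bar x(k_i)-\bar x(k)\|\ge\sigma\alpha\bigr\}.
\end{equation}
It is causal, because $\bar x(k)$ does not depend on $u(k)$. The error vanishes
at triggering instants and is below the threshold between them. Thus \eqref{hyp}
holds, even with $\sigma\alpha$ in place of $\alpha$.

The original proof ends with the band \cite[Eq.~(C.2)]{KBKS}
\begin{equation}\label{old}
\Omega_1=\max\Bigl\{l_m+\tau(\epsilon+d_m+f_m),\
(b_3^2+\tau a_3b_3)^{1/2},\ l_m+\frac{\alpha}{\|\bar A\|}\Bigr\},
\end{equation}
where $a_3=2(\epsilon-D)$ and $b_3=\tau(\epsilon+D)^2/a_3$. Example~1 below shows
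that this is not a practical QSMB for every sequence generated by \eqref{rule}.
It can nevertheless always be achieved by a suitable sequence, even without its
middle entry. Let $\Omega_0\le\Omega_1$ be the maximum of the first and third
entries of \eqref{old}.

\begin{proposition}\label{band}
Under the hypotheses of Theorem~\ref{thm} with $\alpha>0$, the number $\Omega_0$
is a practical QSMB in each of the following cases.
\begin{enumerate}
\item[(i)] The instants are generated by \eqref{rule} with
\[
0\le\sigma\le\sigma_*:=\max\Bigl\{0,\
\frac{\alpha-\tau\|\bar A\|(\epsilon+d_m+f_m)}
{\alpha(1+\tau\|\bar A\|)}\Bigr\}.
\]
\item[(ii)] The bound \eqref{hyp} holds, and it also holds just before each
reset of the error:
$\|c\|\,\|\bar A\|\,\|\bar x(k_i)-\bar x(k_{i+1})\|\le\alpha$ whenever
$k_{i+1}<\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Theorem~\ref{thm}, applied with $\sigma\alpha$, gives the band
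\[
l_m+\tau(\epsilon+d_m+f_m)+\sigma\alpha\,\frac{1+\tau\|\bar A\|}{\|\bar A\|}.
\]
For $\sigma=0$ this is the first entry of \eqref{old}. For
$0<\sigma\le\sigma_*$ it is at most the third.

(ii) For $k_i\le k<k_{i+1}$, Lemma~\ref{est} gives
\[
|s(k+1)-\bar s(k_i)|
=\bigl|c^\top Ld(k)+c^\top(\bar x(k+1)-\bar x(k_i))\bigr|
\le l_m+\alpha/\|\bar A\|\le\Omega_0.
\]
So \eqref{near} holds with $\Omega_0$ in place of $\Omega_*$, and the rest of
Appendix~\ref{app} applies unchanged.
\end{proof}

\begin{remark}
We have $\sigma_*>0$ exactly when $\tau\|\bar A\|(\epsilon+d_m+f_m)<\alpha$,
which is the fast sampling regime. Otherwise case~(i) updates the control at
every sample. Case~(ii) does not follow from \eqref{hyp}: since
$\bar e(k_{i+1})=0$ by definition, \eqref{hyp} says nothing about the last step
before an update. The term $\tau(\epsilon+D)$ in $\Omega_*$ accounts for that
step.
\end{remark}

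\section{Numerical examples}\label{ex}

The first example compares the two bands on an exactly solvable loop. The second
returns to a design from \cite{KBKS}.

\subsection{Example 1}

Take $n=N=1$, $T=C=c=1$, $\tau=0.1$ and $A=B=10\ln1.1$, so that
$\bar A=\bar B=1$. Let $d\equiv0$, $d_m=f_m=l_m=0$ and $\bar x(0)=x(0)$. Then
$\bar x=x=s$. Use the rule \eqref{rule} with $\epsilon=3$, $\alpha=1.2$ and
$\sigma=0.9$. All hypotheses of \cite[Theorem~3]{KBKS} hold.

Up to the next update, the displacement $z_m=x(k_i+m)-x(k_i)$ satisfies
\[
z_{m+1}=1.1\,z_m-0.3\sgn x(k_i),\qquad z_0=0.
\]
If $x(k_i)\ne0$, then $|z_1|,\dots,|z_4|$ are exactly $0.3$, $0.63$, $0.993$ and
$1.3923$. The threshold is $\sigma\alpha=1.08$, so $k_{i+1}=k_i+4$ and
\[
x(k_{i+1})=x(k_i)-1.3923\sgn x(k_i).
\]
For $x(0)=\theta\in(0,1.3923)$, the values $x(k_i)$ therefore alternate between
$\theta$ and $\theta-1.3923$.

With $\theta=0.1$ we get $|s(k)|=1.2923$ infinitely often, whereas
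$\Omega_1=\max\{0.3,\sqrt{0.4165},1.2\}=1.2$. Hence \eqref{old} is not a
practical QSMB for this loop.

The same trajectories satisfy \eqref{hyp} with $\alpha=0.993$, for which
\[
\Omega_*=0.993+0.1\,(3+0.993)=1.3923.
\]
Letting $\theta\downarrow0$ shows that, for these data, no smaller number can
replace $\Omega_*$ in Theorem~\ref{thm}.

\subsection{Example 2}

The ball and beam design in \cite[Section~5.1]{KBKS} has $\tau=10^{-4}$,
$\alpha=0.2$, $\epsilon=0.261$, $\sigma=0.9$ and $\|\bar A\|<8$. Its gain
condition reads $d_m+f_m<0.061$. Under this condition,
\[
\sigma_*>\frac{0.2-0.0008\cdot0.322}{0.2\cdot1.0008}>0.99>\sigma.
\]
By Proposition~\ref{band}(i), the band \eqref{old} is valid for this design
whenever the disturbance satisfies Assumption~\ref{as1} and the gain condition
holds.

\section{Conclusion}\label{con}

The practical quasi-sliding mode theorem of \cite{KBKS} has been derived, under
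its original hypotheses, from a single one-step inequality. Separating cases by
the sign of the held value removes the Lyapunov expansion, the construction of an
invariant set, and the discussion of sign agreement. The same inequality gives a
reaching time, covers periodic updating, and yields a choice of triggering
parameter for which the original band formula is valid.

\appendix
\numberwithin{equation}{section}
\section{Proof of Theorem \ref{thm}}\label{app}

The sequence $k_i=i$ satisfies \eqref{hyp}, and so does every sequence generated
by \eqref{rule}. Now take any sequence satisfying \eqref{hyp}. Fix $k\ge1$, let
$k_i\le k<k_{i+1}$, and write $h=\bar s(k_i)$ for the held value. By
Lemma~\ref{est},
\[
\eta:=x(k)-\bar x(k_i)=Ld(k-1)-\bar e(k).
\]
Substituting \eqref{ctrl} into \eqref{sys}, and using \eqref{bounds} and
\eqref{hyp}, we get
\begin{equation}\label{step}
|\delta s(k)+\epsilon\sgn h|=|c^\top\bar A\eta+c^\top\bar Bd(k)|
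\le f_m+\alpha+d_m=D.
\end{equation}
Since $s(k+1)-h=c^\top\eta+\tau\,\delta s(k)$, it follows that
\begin{equation}\label{near}
|s(k+1)-h|\le l_m+\frac{\alpha}{\|\bar A\|}+\tau(\epsilon+D)=\Omega_*.
\end{equation}

If $h>0$, then \eqref{step} gives $s(k+1)\le s(k)-\gamma$. If $h\le0$, then
\eqref{near} gives $s(k+1)\le\Omega_*$. In the same way,
$-s(k+1)\le-s(k)-\gamma$ if $h<0$, and $-s(k+1)\le\Omega_*$ if $h\ge0$. So for
every $h$,
\[
|s(k+1)|\le\max\bigl\{|s(k)|-\gamma,\ \Omega_*\bigr\}.
\]
As $\gamma>0$, induction on $k$ gives \eqref{concl}. \qed

\end{document}
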